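# A SQUARE-ROOT THRESHOLD FOR PRICE CERTIFICATES IN TOP-k MIXTURE-OF-EXPERTS ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Load-balanced Mixture-of-Experts (MoE) routers coordinate a batch through one price per expert. When costs are additive over experts, some price vector always certifies the optimal assignment. Predictive costs need not be additive, and it is unclear how much interaction among experts prices can tolerate. We answer this question for large random batches and $E$ exchangeable experts. Let $\theta$ be the share of the routing boundary at which several experts are exchanged at once. For fixed $k$, the limiting probability $\Pi$ that a certificate exists satisfies $-\log\Pi\asymp\theta\sqrt E+\theta^2E$, uniformly in $E$ and $\theta$. Certificates therefore disappear at $\theta\asymp E^{-1/2}$. We also locate the threshold when $k$ grows with $E$. Below the threshold, the failure probability for top-2 routing is asymptotic to $\theta\sqrt{\pi E/8}$. In a random cost model with interactions of strength $\sigma$, the threshold is $\sigma\asymp E^{-1/4}$. The proofs compare the volume of a zonotope built from the routing boundaries with that of the permutohedron.

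## 1 INTRODUCTION

A sparse MoE layer sends each token to $k$ of $E$ experts. Several routers control expert load by adding a shared bias, or price, to each expert's score (Wang et al., 2024; Neitemeier et al., 2026). If every token takes a cheapest action at the posted prices and the load target is met, the assignment is optimal. The prices then form a *certificate*.

Compatibility optimal transport (COT; Anonymous, 2027) replaces scores by the predictive risk of a complete expert set. Its Appendix I shows that this risk can be nonadditive, and warns that an optimal top-$k$ batch may then have no certificate. It does not say whether this is rare or typical. How strongly can experts interact before prices stop certifying a typical batch?

We answer this with an object that COT introduces for another purpose. Its Appendix H weights the boundaries between optimal actions in order to measure sensitivity to cost error. With additive costs, crossing a regular boundary replaces one expert. With interactions, a crossing can replace several. The weight of these *multi-expert exchanges* controls whether certificates exist.

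There are two steps. ***What determines certification?*** For a fixed layer, the probability converges to a normalized volume that depends only on the boundary weights. ***When is that volume close to one?*** This is the main problem. A direct determinant bound tolerates a share $o(1/E)$ of multi-expert exchanges, and this order cannot be improved for general weights. For exchangeable experts, the true tolerance is larger by a factor $\sqrt E$.

**Contributions.** **(1)** Bounds on the certificate probability that match in the exponent for bounded $k$ and locate its threshold for every $k$ (Theorem 2). **(2)** The exact leading constant below the top-2 threshold (Theorem 3). **(3)** A threshold $E^{-1/4}$ for the strength of random expert interactions (Corollary 1). Section 3 supplies the reduction to volumes.

## 2 RELATED WORK

**Prices in sparse routing.** For additive scores, balanced top-$k$ routing is a bipartite matching problem, so supporting biases always exist (Neitemeier et al., 2026, Appendix B). COT proves that certificates suffice for joint costs, and that optimal top-1 assignments always have them. We use its batch problem, boundary weights and boundary Gram matrix.

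**Equilibrium with indivisible goods.** A certificate is a competitive equilibrium. One exists exactly when a linear relaxation has an integral optimum (Bikhchandani & Mamer, 1997). The unimodularity theorem characterizes the exchange directions that guarantee existence in every instance (Danilov et al., 2001; Baldwin & Klemperer, 2019). Adding one double exchange to the single exchanges already violates its hypothesis. With a continuum of agents, equilibrium exists regardless of complementarities (Azevedo et al., 2013). We determine how far unimodularity can be violated before equilibrium fails in a large finite sample.

**Duality gaps.** Shapley–Folkman arguments bound the size of the gap (Udell & Boyd, 2016). Hübner (2025) studies its vanishing in random problems with many convex participants. Every participant in our problem is discrete. Our reduction adapts the enumeration of optimal bases used by Bassett & Koenker (1978) for median regression. The role of lattice classes modulo a basis goes back to Gomory (1965).

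**Determinantal bases and torsion.** Sampling a basis with probability proportional to its squared determinant generalizes the uniform spanning tree (Kalai, 1983; Lyons, 2003). Recent work describes the cokernels of such sparse matrices (Mészáros, 2023; Lee & Yu, 2025) and torsion growth in hypertrees and hyperforests (Mészáros & Peled, 2026). Theorem 2 locates the first appearance of torsion as the measure moves away from spanning trees. We know of no earlier result on this transition.

## 3 PRICE CERTIFICATES IN LARGE BATCHES

**Actions and batches.** Let $2\le k\le E-2$ and $d=E-1$. An action $a$ is a $k$-subset of $[E]$, with indicator vector $g(a)$ and cost $C_a(H)$ at a random state $H$. A batch has $n$ independent states and an integer load target $b_n$ whose entries sum to $nk$.

A certificate consists of prices $\alpha$ and actions $a_1,\dots,a_n$ such that
$$\sum_t g(a_t)=b_n,\qquad a_t\in\arg\min_a\{C_a(H_t)+\alpha^\top g(a)\}\quad\text{for all }t.$$
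The *relaxed problem* minimizes total cost at load $b_n$ while allowing tokens to split among actions. By linear programming duality, a certificate exists exactly when this problem has an integral optimum.

Load differences lie in $V=\{x\in\mathbb R^E:\sum_i x_i=0\}$. Deleting the last coordinate identifies $V\cap\mathbb Z^E$ with $\mathbb Z^d$. We compute determinants and volumes in these coordinates and set $\alpha_E=0$.

**Boundary weights.** An *exchange* $\gamma=(a,a')$ is a pair of distinct actions, counted once with an arbitrary orientation. It has vector $v_\gamma=g(a')-g(a)$ and size $r_\gamma=|a'\setminus a|$.

**Assumption 1.** For some price $\alpha_0$, the reduced costs $D_a=C_a+\alpha_0^\top g(a)$ have an almost surely unique minimizer $a_0$. The target satisfies $b_n=n\rho+O(\sqrt n)$, where $\rho=\mathbb Eg(a_0)$. In addition:

1. The ordered reduced costs satisfy $\Pr\{D_{(3)}-D_{(1)}\le\epsilon\}=o(\epsilon)$.
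2. Let $T_\gamma$ be the event that $a$ and $a'$ are both strictly cheaper than all other actions. The measure $\Pr\{T_\gamma,\ D_{a'}-D_a\in\cdot\,\}$ has a density $f_\gamma$ near zero. For some $\omega_\gamma\ge0$, it satisfies $\int_{-\epsilon}^{\epsilon}|f_\gamma-\omega_\gamma|=o(\epsilon)$.
3. The vectors $v_\gamma$ with $\omega_\gamma>0$ generate $\mathbb Z^d$.

For the regular partitions of COT, $\omega_\gamma$ is the total mass of the weighted interface measure. Its boundary Gram matrix is $G_\partial=\sum_\gamma\omega_\gamma v_\gamma v_\gamma^\top$.

All weights satisfying condition 3 occur up to scale. To see this, draw $\gamma$ with probability proportional to $\omega_\gamma$. Give $a$ cost $0$, give $a'$ a uniform cost in $[-1,1]$, and give every other action cost $2$.

**From certificates to volumes.** A *basis* $B$ is a set of $d$ exchanges with linearly independent vectors. Let $N_B$ be their absolute determinant and put $\omega_B=\prod_{\gamma\in B}\omega_\gamma$. Define the zonotope $Z=\sum_\gamma\omega_\gamma[-\frac12,\frac12]v_\gamma$. Its volume gives the large-batch limit (Appendix A).

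**Theorem 1** (Reduction to a volume)**.** *Under Assumption 1, the probability that a certificate exists converges as $n\to\infty$ to*
$$\Pi=\frac{\sum_B\omega_BN_B}{\sum_B\omega_BN_B^2}=\frac{\operatorname{vol}Z}{\det G_\partial}.\tag{1}$$

Equivalently, $\Pi=\mathbb E[1/N_B]$ when $B$ is drawn with probability $\omega_BN_B^2/\det G_\partial$. If all exchanges have size one, then $B$ is a spanning tree on the experts and $N_B=1$. A direct estimate accounts for larger exchanges.

**Proposition 1** (General weights)**.** *With $\ell_\gamma=\omega_\gamma v_\gamma^\top G_\partial^{-1}v_\gamma$, we have $\sum_\gamma\ell_\gamma=d$ and*
$$-\log\Pi\le\sum_\gamma\ell_\gamma\log r_\gamma.$$

## 4 EFFECTS OF MULTI-EXPERT EXCHANGES

**Exchangeable experts.** Suppose the weights are invariant under permutations of the experts. This holds at $\alpha_0=0$, and hence at uniform load, when the cost law is invariant. Individual tokens may still have strong preferences. Define
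$$p_r=\frac{\sum_{\gamma:r_\gamma=r}r\,\omega_\gamma}{\sum_\gamma r_\gamma\omega_\gamma},\qquad \theta=\sum_{r\ge2}p_r,\qquad \theta_*=\sum_{r\ge2}p_r\sqrt{r-1}.\tag{2}$$
Thus $\theta$ is the share of boundary weight on multi-expert exchanges, counting each exchange by its size. We have $\theta\le\theta_*\le\sqrt{k-1}\,\theta$.

**Theorem 2** (Square-root threshold)**.** *There are absolute constants $c,C>0$ such that, for all $E$, $k$ and nonzero permutation-invariant weights,*
$$c\big(\theta_*\sqrt E+\theta^2E\big)\ \le\ -\log\Pi\ \le\ C\big(\theta_*\sqrt E+\theta_*^2E\big).\tag{3}$$
*Along any sequence of layers, $\Pi\to1$ if and only if $\theta_*\sqrt E\to0$, and $\Pi\to0$ if and only if $\theta_*\sqrt E\to\infty$. For bounded $k$,*
$$-\log\Pi\asymp\theta\sqrt E+\theta^2E.$$

The random basis contains $\theta d$ multi-expert exchanges on average. For bounded $k$, it therefore has determinant $\pm1$ with high probability as long as this average is $o(\sqrt E)$. When the average is much larger than $\sqrt E$, the absolute determinant diverges in probability.

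**Origin of the two terms.** After normalization, $Z$ lies inside the permutohedron $P$, and $\Pi=\operatorname{vol}Z/\operatorname{vol}P$. Double exchanges move the supporting hyperplane for $s\le E/2$ experts inward by order $\theta s^2$. The corresponding facets have total relative area of order $s^{-5/2}$. Summing over $s$ gives $\theta\sqrt E$.

The second term is a bulk effect. Points of $Z$ have smaller coordinate variance than the vertices of $P$. This permits a flow that expands the volume of $Z$ while keeping it inside $P$. Appendix B proves both estimates, and obtains the converse by inscribing a deformed permutohedron in $Z$.

**The onset of failure.** Below the threshold, the facet contribution is asymptotically exact (Appendix C).

**Theorem 3** (Leading constant for top-2)**.** *Let $k=2$, with permutation-invariant weights and $\theta>0$. If $E\to\infty$ and $\theta\sqrt E\to0$, then*
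$$1-\Pi=(1+o(1))\,\theta\sqrt{\pi E/8}.\tag{4}$$

## 5 INTERPRETING EXPERT INTERACTIONS

To express the threshold in terms of costs, consider
$$C_a=\sum_{i\in a}c_i+\sigma J_a,\qquad 0<\sigma\le1.\tag{5}$$
Here $-c_i$ is standard Gumbel, $J_a$ is uniform on $[-1,1]$, and all variables are independent and redrawn for each token. Take loads within $O(\sqrt n)$ of uniform.

A double exchange requires four expert costs to agree within $O(\sigma)$. One of these three constraints is the tie itself, which leaves a factor $\sigma^2$. Appendix D proves this estimate uniformly in $E$.

**Corollary 1** (Critical interaction strength)**.** *Model (5) satisfies Assumption 1. With constants depending only on $k$,*
$$-\log\Pi\asymp\sigma^2\sqrt E+\sigma^4E.$$

Certificates persist when $\sigma\ll E^{-1/4}$ and disappear when $\sigma\gg E^{-1/4}$. At any fixed interaction strength, their probability is exponentially small in the number of experts.

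## 6 EXACT EXAMPLES

**Four experts with top-2 routing.** Give the six pairs independent standard Gaussian costs. The twelve single exchanges and three double exchanges then have equal weight. Each of the six single-exchange directions occurs twice, which gives the following counts.

| Double exchanges in $B$ | $N_B=1$ | $N_B=2$ | $N_B=4$ |
|---|---|---|---|
| 0 | $16\cdot8$ | 0 | 0 |
| 1 | $36\cdot4$ | $3\cdot4$ | 0 |
| 2 | 0 | $12\cdot2$ | 0 |
| 3 | 0 | 0 | 1 |

Equation (1) gives $\Pi=348/432=29/36$. As a check, with unit weights $G_\partial$ is three times the Laplacian of $K_4$, whose reduced determinant is $16$. Hence $\det G_\partial=3^3\cdot16=432$.

**Localized interactions.** Symmetry cannot be dropped from Theorem 2. Place the preceding weights on $m$ disjoint groups of four experts. Join these groups and the remaining experts by a tree of single exchanges. Every basis consists of the joining edges and one basis per group, so $\Pi=(29/36)^m$.

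The double exchanges have total $\ell_\gamma$ equal to $m$, so Proposition 1 has the correct order here. Certificates disappear as soon as $m\to\infty$, however slowly.

## 7 CONCLUSION

Among $E$ exchangeable experts with fixed $k$, prices tolerate multi-expert exchanges up to a share of order $E^{-1/2}$. The results take the batch size to infinity before the number of experts. They concern exact certification, and a missing certificate need not mean large regret. For unbounded $k$ the threshold is determined, but the quadratic terms in (3) can differ by a factor $k-1$.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the proofs. No experiments are reported, and no result depends on numerical computation.

# APPENDIX

Write $x(S)=\sum_{i\in S}x_i$, $[s]=\{1,\dots,s\}$ and $\bar s=\min(s,E-s)$. The indicator of $S$ is $\mathbf 1_S$, and $h_K$ is the support function of $K$. In Appendix B, the letters $c,C$ denote positive absolute constants that may change between lines.

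## A CERTIFICATE AND VOLUME PROOFS

**Proof of Theorem 1.** We construct disjoint events on which certification is decided, and show that lower bounds for their probabilities sum to one.

*Disjoint events.* List each basis in a fixed order, $\gamma_j=(a_j,a_j')$ for $j\le d$. Write $B$ also for the matrix of its vectors. Choose $\eta\in\mathbb R^d$ such that no $B^{-1}\eta$ has a zero coordinate. Let $I_j=[0,1)$ if $(B^{-1}\eta)_j>0$, and $I_j=(0,1]$ otherwise. Put
$$\Xi_B=\{\xi\in I_1\times\dots\times I_d:B\xi\in\mathbb Z^d\}.$$
The half-open box is a fundamental domain for $\mathbb Z^d$. Hence $|\Xi_B|=N_B$, and exactly one member of $\Xi_B$ is integral.

For $\xi\in\Xi_B$ and distinct tokens $\mathbf t=(t_1,\dots,t_d)$, let $\mathcal E(B,\xi,\mathbf t)$ be the event that some price has these properties:

- Token $t_j$ has exactly the two minimizers $a_j,a_j'$.
- Every other token has a unique minimizer.
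- The load is $b_n$ when $t_j$ puts mass $\xi_j$ on $a_j'$ and the rest on $a_j$.

On this event, complementary slackness and the invertibility of $B$ show that the stated assignment is the unique relaxed optimum. A certificate therefore exists exactly when $\xi$ is integral.

By the same argument, for all small $\epsilon>0$ the unique optimum at load $b_n+\epsilon\eta$ has masses $\xi+\epsilon B^{-1}\eta\in(0,1)^d$. This optimum determines $B$, $\mathbf t$ and $\xi$. The events are therefore disjoint.

*The remaining tokens.* Passing to subsequences, assume $(b_n-n\rho)/\sqrt n\to\beta$. A price change $h$ alters each cost difference by at most $\sqrt{2k}|h|$. By condition 1, only the two cheapest actions compete, apart from an event of probability $o(|h|)$. On $T_\gamma$, action $a'$ beats $a$ when $D_{a'}-D_a<-v_\gamma^\top h$. Condition 2 then shows that the mean load at price $\alpha_0+h$ is
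$$\rho-G_\partial h+o(|h|).$$

Let $S_n(z)$ be the total load of $n-d$ tokens at price $\alpha_0+z/\sqrt n$, under a fixed tie rule. The law of one summand converges to that of $g(a_0)$. By conditions 2 and 3, the differences of its support points generate $\mathbb Z^d$. Its covariance $\Sigma$ is thus nonsingular. Moreover, for large $n$, the characteristic function of a summand has modulus at most $\exp(-c|\zeta|^2)$ on $[-\pi,\pi]^d$.

Fourier inversion and dominated convergence now give the local limit theorem
$$n^{d/2}\Pr\{S_n(z)=b_n-y\}\longrightarrow\varphi_\Sigma(\beta+G_\partial z).\tag{6}$$
Here $y=\sum_jg(a_j)+B\xi$, and $\varphi_\Sigma$ is the centered Gaussian density.

*The tied tokens.* Fix $R>0$. Let $f_{\gamma,n}$ be the gap density restricted to
$$T_\gamma\cap\{D_{(3)}-D_{(1)}>R\sqrt{2k/n}\}.$$
Conditions 1 and 2 give $f_{\gamma,n}(\cdot/\sqrt n)\to\omega_\gamma$ in $L^1_{\rm loc}$. On this restricted event, no third action is a minimizer at any price $\alpha_0+z/\sqrt n$ with $|z|\le R$.

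The $d$ selected tokens tie at this price when their gap vector is $-B^\top z/\sqrt n$. Changing variables gives
$$\Pr\mathcal E(B,\xi,\mathbf t)\ge \frac{N_B}{n^{d/2}}\int_{|z|\le R}\prod_j f_{\gamma_j,n}\!\Big(-\frac{v_{\gamma_j}^\top z}{\sqrt n}\Big)\Pr\{S_n(z)=b_n-y\}\,dz.$$
Ties among the other tokens have probability zero for almost every $z$, by Fubini's theorem. Apply (6) and Fatou's lemma for convergence in measure, then let $R\to\infty$. There are $(1+o(1))n^d$ choices of $\mathbf t$, so
$$\liminf_n\Pr\Big\{\bigcup_{\mathbf t}\mathcal E(B,\xi,\mathbf t)\Big\}\ge\frac{\omega_BN_B}{\det G_\partial}.\tag{7}$$

*Summation.* The Cauchy–Binet formula gives $\sum_B\omega_BN_B^2=\det G_\partial$. The right sides of (7) therefore sum to one over $B$ and $\xi$. By disjointness, each lower bound is the limit, and the remaining event has probability tending to zero. Keeping the one integral $\xi$ for each $B$ proves the first equality in (1). The second is the zonotope formula $\operatorname{vol}Z=\sum_B\omega_BN_B$ (Shephard, 1974). □

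**Proof of Proposition 1.** Under the law $\omega_BN_B^2/\det G_\partial$,
$$\Pr\{\gamma\in B\}=\omega_\gamma\,\partial_{\omega_\gamma}\log\det G_\partial=\ell_\gamma.$$
These probabilities sum to $d$. Each $v_\gamma$ is a sum of $r_\gamma$ differences of unit vectors, and any $d$ such differences have determinant $0$ or $\pm1$. Multilinearity gives $N_B\le\prod_{\gamma\in B}r_\gamma$. Finally, Jensen's inequality gives $-\log\mathbb E[1/N_B]\le\mathbb E\log N_B$. □

## B THRESHOLD PROOFS

### B.1 Comparison with the permutohedron

For $u\in\mathbb R_{\ge0}^d$, let $x\in V$ be the decreasing vector with gaps $x_i-x_{i+1}=u_i$. Let $P(u)$ be the convex hull of its permutations. We use three classical facts (see Postnikov, 2009).

- Rado's theorem states that $P(u)=\{x'\in V:x'(S)\le x([\,|S|\,])\text{ for all }S\}$.
- We have $P(u)=\sum_iu_i\Delta_i$, where $\Delta_i$ is the convex hull of the permutations of $\mathbf 1_{[i]}-(i/E)\mathbf 1$.
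- The regular permutohedron $P=P(\mathbf 1)$ is the zonotope $\sum_{i<j}[-\frac12,\frac12](\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$, and has volume $E^{E-2}$. For $|S|=s$, its facet $x(S)=s(E-s)/2$ is a translate of the product of the regular permutohedra on $S$ and its complement.

Put $M=d/2$. The decreasing vertex of $P$ is $y=(M,M-1,\dots,-M)$.

Scaling the weights does not change $\Pi$, so assume $\sum_\gamma r_\gamma\omega_\gamma=\binom E2$. By symmetry, the full $E\times E$ Gram matrix is a multiple of the Laplacian of $K_E$. Its trace shows that the multiple is one. Cayley's formula gives $\det G_\partial=E^{E-2}$. Hence
$$\Pi=\frac{\operatorname{vol}Z}{\operatorname{vol}P},\qquad \sum_{\gamma:r_\gamma=r}\ell_\gamma=d\,p_r.\tag{8}$$

For $r\le E/2$, sample $i_1,i_1',\dots,i_r,i_r'$ from $[E]$ without replacement, and put $v^{(r)}=\sum_j(\mathbf 1_{\{i_j\}}-\mathbf 1_{\{i_j'\}})$. Then $Z=\sum_rp_rZ_r$, where
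$$h_{Z_r}(w)=\frac1{2r}\binom E2\,\mathbb E|w^\top v^{(r)}|.\tag{9}$$
We have $Z_1=P$, and the triangle inequality gives $Z_2\subseteq P$. For $r\ge2$, the vector $v^{(r)}/r$ is an average of vectors distributed as $v^{(2)}/2$. Thus $Z_r\subseteq Z_2$.

### B.2 Volume estimates

We also use three facts about mixed volumes (Schneider, 2014, Chapters 5 and 7).

- The volume of a nonnegative Minkowski combination is a homogeneous polynomial with nonnegative coefficients.
- The derivative of $\operatorname{vol}(P+tK)$ at $0$ is the sum, over facets of $P$, of facet volume times $h_K$ at the outer normal.
- If this derivative is $\mathcal L(K)\operatorname{vol}P$, Minkowski's first inequality states that $\operatorname{vol}K/\operatorname{vol}P\le(\mathcal L(K)/d)^d$.

In lattice units, the second fact uses primitive normals, which here are the functionals $x\mapsto x(S)$. For permutation-invariant $K$, it gives
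$$\mathcal L(K)=\sum_{s=1}^{d}F_s\,h_K(\mathbf 1_{[s]}),\qquad F_s=\binom Es\frac{s^{s-2}(E-s)^{E-s-2}}{E^{E-2}}\asymp\bar s^{-5/2}.\tag{10}$$
The last estimate is Stirling's formula. Homogeneity gives $\mathcal L(P)=d$, and Minkowski's inequality implies
$$\log\frac{\operatorname{vol}K}{\operatorname{vol}P}\le\mathcal L(K)-d.\tag{11}$$
The next lemma nearly reverses this inequality for $K=P(u)$.

**Lemma 1** (Deformed permutohedra)**.** *We have $\mathcal L(P(u))=\sum_im_iu_i$, where $m_i\ge0$ and $0\le m_\infty-m_i\le C\bar i^{-1/2}$ for some $m_\infty\le C$. If all $u_i\ge1/2$, then*
$$\log\frac{\operatorname{vol}P(u)}{\operatorname{vol}P}\ge\mathcal L(P(u))-d-C\|u-\mathbf 1\|_2^2.\tag{12}$$

*Proof.* Put $m_i=\mathcal L(\Delta_i)$, so that $\sum_i m_i=d$. We have $h_{\Delta_i}(\mathbf 1_{[s]})=\min(i,s)-is/E$. Pairing $s$ with $E-s$ gives
$$m_i=\tfrac12\sum_sF_s\min(\bar i,\bar s).$$
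The stated bounds follow from (10) with $m_\infty=\frac12\sum_sF_s\bar s$.

The polynomial $Q(u)=\operatorname{vol}P(u)/\operatorname{vol}P$ has nonnegative coefficients summing to one, and $\partial_iQ(\mathbf 1)=m_i$. The weighted arithmetic–geometric mean inequality gives $Q(u)\ge\prod_iu_i^{m_i}$. Now use $\log u\ge(u-1)-(u-1)^2$ for $u\ge1/2$. □

### B.3 Outer and inner bounds for the zonotope

Define the facet deficit $\psi_r(s)=s(E-s)/2-h_{Z_r}(\mathbf 1_{[s]})$. It is nonnegative because $Z_r\subseteq P$.

**Lemma 2** (Facet deficits)**.** *We have*
$$\psi_2(s)=\binom s2\frac{(E-s)(E-s-1)}{(E-2)(E-3)}.$$
*In particular, $\psi_2(s)\ge\frac14\binom s2$ for $s\le E/2$. For $r\ge2$ and $2\le s\le E/r$, we have $\psi_r(s)\ge\frac{r-1}4\psi_2(s)$.*

*Proof.* Let $Y_j=\mathbf 1\{i_j\le s\}-\mathbf 1\{i_j'\le s\}$, and let $N_\pm$ count the indices with $Y_j=\pm1$. Since $\sum|Y_j|-|\sum Y_j|=2\min(N_+,N_-)$, Equation (9) gives
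$$\psi_r(s)=\frac1r\binom E2\,\mathbb E\min(N_+,N_-).$$
Direct counting gives
$$\mu:=\mathbb EN_+N_-=r(r-1)\frac{s(s-1)(E-s)(E-s-1)}{E(E-1)(E-2)(E-3)}.$$
For $r=2$ the minimum equals the product, which proves the formula.

For $r\ge3$, condition on $Y_1=1$ and $Y_2=-1$. Let $A$ and $A'$ count the remaining $i_j$ and $i_j'$ in $[s]$. Both have mean $(r-2)(s-2)/(E-4)\le1$. They are nonpositively correlated because sampling is without replacement. The conditional mean of $N_+N_-\le(1+A)(1+A')$ is therefore at most $4$.

It follows that $\mathbb E(N_+N_-)^2\le4\mu$. By Cauchy–Schwarz,
$$\mathbb E\min(N_+,N_-)\ge\Pr\{N_+N_->0\}\ge\mu/4.\qquad\square$$

We next construct points of $Z_r$. For any odd function $\chi$ with values in $[-1,1]$, Equation (9) shows that
$$q=\frac1{2r}\binom E2\,\mathbb E[\chi(v^{(r)})v^{(r)}]\in Z_r,\qquad q_i=M\,\mathbb E[\chi(v^{(r)})\mid v_i^{(r)}=1].\tag{13}$$
List the experts in the order $1,E,2,E-1,\dots$, and let $j$ be the first listed index with $v_j\ne0$. Define $\chi_0(v)=v_j$ if $j\le(E+1)/2$, and $\chi_0(v)=-v_j$ otherwise.

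**Lemma 3** (A well-spread point)**.** *The body $Z_r$ contains a decreasing vector whose gaps satisfy $0\le u_i^{(r)}\le4r$ and $d-2r\le\sum_iu_i^{(r)}\le d$.*

*Proof.* Use $\chi_0$ in (13). Given $v_i=1$, any other specified coordinate is nonzero with probability $(2r-1)/d$. Hence $q_1=M$ and $q_E\le-M+2r-1$. Also $|q_i|\le M$ for all $i$.

Swapping coordinates $i$ and $i+1$ carries the law given $v_i=1$ to the law given $v_{i+1}=1$. At most one index is listed between $i$ and $i+1$. Suppose $v$ vanishes there and at $i+1$. Then the swap preserves the listed order of the nonzero entries.

In this case it also preserves $\chi_0$. Indeed, if $i$ and $i+1$ lie in different halves, they are the last two listed indices, so another nonzero entry comes first. Consequently,
$$|q_i-q_{i+1}|\le2M\cdot\frac{2(2r-1)}d\le4r.$$
Sorting $q$ keeps it in $Z_r$, preserves its range, and cannot increase its largest consecutive gap. □

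### B.4 Proof of Theorem 2

**The upper bound in (3).** Suppose first that $\theta>1/2$. Proposition 1, Equation (8) and the inequality $\log r\le\sqrt{r-1}$ give
$$-\log\Pi\le d\,\theta_*\le2\theta_*^2E.$$

Now suppose $\theta\le1/2$. Put $u^{(1)}=\mathbf 1$ and $u=\sum_rp_ru^{(r)}$, with $u^{(r)}$ from Lemma 3 for $r\ge2$. Then $u_i\ge1/2$. Since $Z$ is convex and permutation invariant, $P(u)\subseteq Z$.

Splitting the sum at $\bar i=E/r$ gives
$$\sum_i\bar i^{-1/2}u_i^{(r)}\le4r\sum_{\bar i\le E/r}\bar i^{-1/2}+d\sqrt{r/E}\le C\sqrt{rE}.$$
Lemma 1 then yields
$$\sum_im_i(u_i^{(r)}-1)\ge-2r\,m_\infty-\sum_i(m_\infty-m_i)u_i^{(r)}\ge-C\sqrt{rE}.$$
Moreover, $\|u^{(r)}-\mathbf 1\|_2^2\le4rd+d\le5rE$. Averaging over $r$ gives
$$\mathcal L(P(u))-d\ge-C\theta_*\sqrt E,\qquad \|u-\mathbf 1\|_2\le C\theta_*\sqrt E.$$
Substitution in (12) proves the upper bound.

**The linear lower bound.** By (10), (11) and Lemma 2,
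$$-\log\Pi\ge\sum_{r\ge2}p_r\sum_sF_s\psi_r(s)\ge c\sum_{r\ge2}p_r(r-1)\sum_{2\le s\le E/r}s^{-1/2}\ge c\,\theta_*\sqrt E.\tag{14}$$
The inner sum is nonempty because $r\le E/2$.

**The quadratic lower bound.** For $\lambda>0$, define
$$K_\lambda=\Big\{z\in V:\ \sum_{i\in S}(1\pm z_i)\ge\frac\lambda M\binom{|S|}2\ \text{ for both signs and all }|S|\le E/2\Big\}.$$
Singletons give $K_\lambda\subseteq[-1,1]^E$. Since $sM-s(E-s)/2=\binom s2$, we have $K_1=P/M$. The body $Z$ is centrally symmetric and lies in $(1-\theta)P+\theta Z_2$. Lemma 2 therefore gives $Z/M\subseteq K_{1+\theta/4}$.

Let $z\in K_\lambda$ with $\lambda\ge1$, and sort $x=Mz$ in decreasing order. Its partial sums satisfy
$$x([s])\le\frac{s(E-s)}2-(\lambda-1)\binom{\bar s}2.$$
Because $x\in P$, summation by parts gives
$$\|x\|_2^2\le h_P(x)=y^\top x=\sum_{s=1}^dx([s])\le\frac{E(E^2-1)}{12}-c(\lambda-1)E^3.$$
Dividing by $M^2$, we obtain
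$$\|z\|_2^2\le E/3+1-c(\lambda-1)E.\tag{15}$$

Put $w_i=1-z_i^2$ and consider the flow
$$\dot z_i=\frac1E\sum_jw_iw_j(z_i-z_j).\tag{16}$$
It preserves $V$ and the cube. On the cube, $|\dot z_i|\le2w_i\le4(1\pm z_i)$. By Grönwall's inequality, the time-$t$ map sends $K_\lambda$ into $K_{\lambda\exp(-4t)}$. Since $(1+\theta/4)(1-\theta/10)\ge1+\theta/8$, trajectories starting in $Z/M$ remain in $K_{1+\theta/8}$ for $t\le\theta/40$.

The vector field takes values in $V$, so its divergence on $V$ equals its divergence on $\mathbb R^E$. Using $\sum_iz_i=0$, this divergence is
$$\frac1E\sum_{i\ne j}w_j\{w_i-2z_i(z_i-z_j)\}=\Big(1-\frac{\|z\|_2^2}E\Big)\big(E-3\|z\|_2^2\big)-\frac1E\sum_iw_i^2.$$
By (15), the first factor on the right lies in $[5/12,1]$. The divergence is thus at least $c\theta E-4$ along these trajectories.

The image of $Z/M$ at time $\theta/40$ lies in $P/M$. Liouville's formula gives
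$$-\log\Pi\ge c\theta^2E-\theta/10.$$
Equation (14) bounds $\theta$ by $C(-\log\Pi)$, which absorbs the last term. Combining the two lower bounds proves (3). The threshold statements follow at once. □

## C THE LEADING CONSTANT

**Proof of Theorem 3.** Put $\tau=\theta\sqrt E\to0$, and write $\bar t=\min(t,1-t)$ for $t\in[0,1]$. Call $\phi\in C^2[0,1]$ *admissible* if $0\le\phi(t)=O(\bar t^2)$. Define
$$I(\phi)=\frac1{\sqrt{2\pi}}\int_0^1\frac{\phi(t)\,dt}{\{t(1-t)\}^{5/2}}.$$
Stirling's formula and dominated convergence give $E^{3/2}\sum_sF_s\phi(s/E)\to I(\phi)$.

The same calculation applies to $\psi_2(s)/E^2$, whose limiting profile is $\phi_*(t)=t^2(1-t)^2/2$. We have $I(\phi_*)=\sqrt{\pi/8}$. The first inequality in (14) therefore gives $1-\Pi\ge(\sqrt{\pi/8}-o(1))\tau$. It remains to prove the reverse bound.

*Two separated facets are rarely both close.* Give $P$ the uniform probability measure. For $x\in P$, let $\delta_s(x)$ be $s(E-s)/2$ minus the sum of the $s$ largest coordinates. For fixed admissible $\phi$, define
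$$A_\phi=\{x\in P:\delta_s(x)<\theta E^2\phi(s/E)\text{ for some }s\}.$$
By Rado's theorem, for large $E$ we have $P\setminus A_\phi=P(u)$, where
$$u_s=1+\theta E^2\Big\{\phi\Big(\frac{s+1}E\Big)-2\phi\Big(\frac sE\Big)+\phi\Big(\frac{s-1}E\Big)\Big\}=1+O(\theta).$$
The bounds (11) and (12) now differ by $O(\tau^2)$. Hence
$$\Pr A_\phi=\tau I(\phi)+o(\tau).\tag{17}$$
If $\phi_1,\phi_2$ have disjoint supports, then $A_{\phi_1+\phi_2}=A_{\phi_1}\cup A_{\phi_2}$. Since $I$ is linear, inclusion–exclusion gives
$$\Pr(A_{\phi_1}\cap A_{\phi_2})=o(\tau).\tag{18}$$

*Points of $Z_2$ that are nearly tight in one window.* For $q\in Z_2$, put $\psi^q(s)=s(E-s)/2-q([s])$. This function is at most $E^2$ and changes by at most $E$ between consecutive integers. If $\delta_s(x)\ge\theta\psi^q(s)$ for every $s$, then $x$ is majorized by $(1-\theta)y+\theta q\in Z$. Rado's theorem then gives $x\in Z$.

Suppose the rule $\chi$ in (13) agrees with $\chi_0$ whenever $v$ is nonzero at one of the first $2\lceil\epsilon E\rceil$ listed indices. The $i$th index from either end has at most $2i-1$ predecessors in the list. For $i\le\epsilon E$, its coordinate in $q$ is therefore within $3(2i-1)$ of the corresponding extreme value $\pm M$. Summing gives
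$$\psi^q(s)\le3\bar s^2\qquad(\bar s\le\epsilon E).\tag{19}$$
For $t_0\in(0,1)$, complete this rule by setting $\chi(v)=\operatorname{sgn}v([\lfloor t_0E\rfloor])$ on the remaining vectors. It differs from the rule maximizing $q([\lfloor t_0E\rfloor])$ with probability $O(\epsilon)$. Consequently,
$$\psi^q(s)\le E^2\{\phi_*(t_0)+C\epsilon+|s/E-t_0|+o(1)\}.\tag{20}$$

*Combining the windows.* Fix an admissible $\phi$ with $\phi>\phi_*$ on $(0,1)$ and $\phi(t)\ge3\bar t^2$ near both endpoints. Since $\bar t^{-1/2}$ is integrable, $I(\phi)$ can be made arbitrarily close to $I(\phi_*)$.

By (19) and (20), each $t_0\in[0,1]$ has a relatively open neighborhood $U$ and a number $\epsilon>0$ with the following property. For all large $E$, some $q\in Z_2$ satisfies
$$\psi^q(s)\le E^2\phi(s/E)\quad\text{whenever }s/E\in U\text{ or }\bar s\le\epsilon E.$$
For $t_0\in\{0,1\}$, use the rule $\chi_0$. Take a finite subcover, with Lebesgue number $\ell$, and let $\epsilon_0$ be the smallest corresponding $\epsilon$.

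Let $x\in P\setminus(Z\cup A_\phi)$. For each chosen $q$, some $s$ has $\delta_s(x)<\theta\psi^q(s)$. This $s$ must satisfy $s/E\notin U$ and $\bar s>\epsilon_0E$. The set
$$\{s/E\in[\epsilon_0,1-\epsilon_0]:\delta_s(x)<\theta E^2\}$$
therefore lies in no member of the cover, so its diameter is at least $\ell$.

Choose finitely many admissible bump functions, with supports of diameter below $\ell/2$, such that at each point of $[\epsilon_0,1-\epsilon_0]$ one of them equals $1$. Then $x\in A_{\phi_1}\cap A_{\phi_2}$ for two bumps with disjoint supports. Equations (17) and (18) give $1-\Pi\le\tau I(\phi)+o(\tau)$. Letting $I(\phi)$ decrease to $\sqrt{\pi/8}$ finishes the proof. □

## D RANDOM INTERACTION PROOFS

**Proof of Corollary 1.** Each $c_i$ has density $f(x)=\exp(x-e^x)\le e^x$ and survival function $\exp(-e^x)$. Take $\alpha_0=0$. The minimizer is almost surely unique, and its mean load is uniform.

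*Regularity.* Three distinct indicator vectors are affinely independent. Conditional on $J$, two cost gaps among three actions therefore have a uniformly bounded joint density. This gives condition 1 of Assumption 1.

For $\gamma=(a,a')$, choose $i\in a'\setminus a$. Given all other variables, let $c_i^\circ$ be the value of $c_i$ at which $a$ and $a'$ tie. Then
$$f_\gamma(t)=\mathbb E\big[f(c_i^\circ+t)\,\mathbf 1\{T_\gamma\text{ holds at }c_i=c_i^\circ+t\}\big].\tag{21}$$
Almost surely no third action ties at $t=0$, since its interaction variable is independent and continuous. Bounded convergence shows that $f_\gamma$ is continuous at zero. This gives condition 2, with $\omega_\gamma=f_\gamma(0)$.

*Upper bound on the weights.* Write $r=r_\gamma$, choose $j\in a\setminus a'$, and put $x=c_j$. Comparing a minimizing action with its single swaps shows that $c_l\le c_{l'}+2\sigma$ whenever it contains $l$ and omits $l'$. Hence, when both $a$ and $a'$ minimize:

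- The $2r$ exchanged experts have costs within $4\sigma$ of $x$.
- The $k-r$ common experts have costs at most $x+2$.
- All other experts have costs at least $x-2$.

Equation (21) then gives
$$\omega_\gamma\le C_k\sigma^{2r-2}\int e^{(k+r)x}\exp\{-(E-k-r+1)e^{x-2}\}\,dx\le C_k'\sigma^{2r-2}E^{-(k+r)}.$$

*Lower bound for $r\in\{1,2\}$.* Restrict (21) to $x\in[-\log E-1,-\log E]$ and impose these conditions:

- We have $J_a,J_{a'}\in[-1,-0.9]$, and every other action inside $a\cup a'$ has $J\ge0$.
- The $2r-2$ exchanged experts other than $i,j$ have costs within $\sigma/20$ of $x$.
- Common experts have costs at most $x-4$, and experts outside $a\cup a'$ have costs at least $x+4$.

Then $|c_i^\circ-x|\le\sigma/5$, and the deviations of the exchanged costs from $x$ total at most $0.3\sigma$.

Consider a third action. If it contains all common experts and lies inside $a\cup a'$, it costs at least $0.9\sigma-0.3\sigma$ more than $a$. Otherwise it costs at least $4-0.4\sigma$ more. Thus $T_\gamma$ holds. Multiplying the probabilities and densities gives
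$$\omega_\gamma\ge c_k\sigma^{2r-2}E^{-(k+r)}.$$
In particular, all single exchanges have positive weight, which gives condition 3.

*Summation.* The number of exchanges of size $r$ is $\frac12\binom Ek\binom kr\binom{E-k}r$, which has order $E^{k+r}$ whenever it is nonzero. Their total weight therefore has order $1$ for $r=1$, has order $\sigma^2$ for $r=2$, and is $O_k(\sigma^4)$ for $r\ge3$. Hence $\theta\asymp_k\theta_*\asymp_k\sigma^2$, and Theorem 2 completes the proof. □
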